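# Second-Order Asymptotics of the Rényi Common Information of Finite Sources for Orders in [1, ∞]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Tan gave single-letter upper and lower bounds on the Rényi common information of order larger than one. We determine the required amount of common randomness to second order, for every source on a finite alphabet and every fixed bound $\epsilon>0$ on the unnormalized divergence. For each order in $(1,\infty]$ it is $n\Gamma+L\sqrt n+o(\sqrt n)$. Here $\Gamma$ is the Yu–Tan upper bound, and $L$ is given by a Gaussian deconvolution problem that does not involve the blocklength. For the relative entropy it is $nC_{\mathsf W}+\sqrt{Vn\log n}+o(\sqrt{n\log n})$, where $C_{\mathsf W}$ is Wyner's common information and $V$ is a single-letter variance. Neither full support nor uniqueness of the optimal auxiliary variable is assumed. For doubly symmetric binary sources, we compute $V$ and reduce the Gaussian problem to one dimension.

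## I. Introduction

In distributed source simulation, two terminals share a message $M$, uniform on $\{1,\dots,K\}$, and generate $X^n$ and $Y^n$ independently given $M$. A code of size $K$ thus produces a uniform mixture $P_{X^nY^n}$ of $K$ product distributions. The target is $\pi^n$, where $\pi$ is a distribution on a finite set $\mathcal X\times\mathcal Y$. Yu and Tan [2] defined the Rényi common informations $T_{1+s}(\pi)$ and $\widetilde T_{1+s}(\pi)$ as the least rates at which $D_{1+s}(P_{X^nY^n}\|\pi^n)$ and $\frac1nD_{1+s}(P_{X^nY^n}\|\pi^n)$, respectively, can vanish.

Their corrected theorem [3, Theorem 1] shows that both equal Wyner's common information $C_{\mathsf W}$ [1] for $s\in(-1,0]$. It gives a lower bound $\Gamma^{\rm LB}_{1+s}$ for $s>0$ and an upper bound $\Gamma^{\rm UB}_{1+s}$ for $s\in(0,1]\cup\{\infty\}$, the case $s=\infty$ coming from [4]. Yu [5] extended the upper bound to all $s>0$ and proved it tight for doubly symmetric binary sources (DSBSes). More recently, Yu [6] proved $T_\infty=\Gamma^{\rm UB}_\infty$ for all finite sources, by coupling $X^n$ and $Y^n$ in opposite orders.

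These results concern the rate only. We study the finer quantity
$$K_s(n,\epsilon):=\min\{K:\text{some code of size }K\text{ has }D_{1+s}(P_{X^nY^n}\|\pi^n)\le\epsilon\}$$
for $s\in[0,\infty]$. Orders below one are not treated. Second-order results are known for soft covering through a fixed memoryless channel under total variation [7], [8], and a $\sqrt{n\log n}$ term appears in achievability bounds under relative entropy [9]. In our problem the two terminals may use arbitrary channels with memory, and we know of no earlier matching second-order converse for these divergences.

Logarithms are natural and $1/\infty:=0$. Let $\mathcal D:=\operatorname{supp}\pi$, and assume $|\mathcal D|\ge2$ to avoid trivialities. Functions on $\mathcal D$ are extended by zero and regarded as vectors in $\mathbb R^{\mathcal X\times\mathcal Y}$. Put $c:=-\log\pi$ on $\mathcal D$. Let $\mathcal A$ be the compact set of pairs of distributions $(\mu,\nu)$ with $\operatorname{supp}\mu\times\operatorname{supp}\nu\subseteq\mathcal D$. Writing $C(\mu,\nu)$ for the set of couplings, define on $\mathcal A$ the continuous function
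$$\phi_s(\mu,\nu):=\max_{Q\in C(\mu,\nu)}\Big\{\langle c,Q\rangle-\frac1sD(Q\|\mu\otimes\nu)\Big\}-H(\mu)-H(\nu)\tag{1}$$
for $s\in(0,\infty]$, and $\phi_0(\mu,\nu):=D(\mu\otimes\nu\|\pi)$.

A *decomposition* of a distribution $P$ on $\mathcal D$ is a probability measure $\omega$ on $\mathcal A$ with $\int\mu\otimes\nu\,d\omega=P$. Set
$$\Phi_s(P):=\min_\omega\int\phi_s\,d\omega,\qquad\Gamma_s:=\Phi_s(\pi),$$
and call the minimizing decompositions *optimal*. The cost $c$ stays fixed as $P$ varies. By Carathéodory's theorem, finitely supported decompositions suffice. Hence $\Gamma_0=C_{\mathsf W}$, and for $s>0$, $\Gamma_s$ is the bound $\Gamma^{\rm UB}_{1+s}(\pi)$ of [3].

Let $\mathbb V$ be the space of vectors supported on $\mathcal D$ whose entries sum to zero. For any distribution $\mu$, put $\Sigma_\mu:=\operatorname{diag}\mu-\mu\mu^\top$. Then $\gamma:=\mathcal N(0,\Sigma_\pi)$ is a nondegenerate Gaussian measure on $\mathbb V$. Define
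$$\mathcal G_s:=\{g\in\mathbb R^{\mathcal D}:\ \langle g,\pi\rangle=\Gamma_s,\ \langle g,\mu\otimes\nu\rangle\le\phi_s(\mu,\nu)\text{ on }\mathcal A\},\qquad\Psi_s(u):=\max_{g\in\mathcal G_s}\langle g,u\rangle,$$
$$\Sigma(\omega):=\int\Sigma_\mu\otimes\Sigma_\nu\,d\omega,\qquad\mathcal S_s:=\{\Sigma(\omega):\omega\text{ is an optimal decomposition of }\pi\}.$$

Throughout, $G$ and $G'$ are standard Gaussian vectors, independent of everything else. A random pair $(U,\Sigma)\in\mathbb V\times\mathcal S_s$ is *$L$-feasible* if $\Psi_s(U)\le L$ almost surely. For $s\in(0,\infty]$, define
$$\Delta_s(L):=\inf_{(U,\Sigma)\ L\text{-feasible}}D_{1+s}\big(\operatorname{Law}(U+\Sigma^{1/2}G)\,\|\,\gamma\big),\qquad L_s(\epsilon):=\inf\{L:\Delta_s(L)\le\epsilon\},\tag{2}$$
with $\inf\emptyset=\infty$. For $s=0$, define
$$V:=\min_{\Sigma\in\mathcal S_0}c^\top\Sigma c.\tag{3}$$

These objects have the following properties.

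**Lemma 1.**

1) The sets $\mathcal G_s$ and $\mathcal S_s$ are nonempty and compact, and $\Psi_s(u)=\lim_{\tau\downarrow0}(\Phi_s(\pi+\tau u)-\Gamma_s)/\tau$ for $u\in\mathbb V$. Each $\Sigma\in\mathcal S_s$ comes from a finitely supported optimal decomposition and satisfies $0\preceq\Sigma\preceq\Sigma_\pi$.

2) For $g\in\mathcal G_s$, let $\sigma_g(\mu,\nu):=\phi_s(\mu,\nu)-\langle g,\mu\otimes\nu\rangle\ge0$. A decomposition of $\pi$ is optimal if and only if it is supported on the zeros of $\sigma_g$. If $s>0$ and $\sigma_g(\mu,\nu)=0$, then $\sigma_g(\mu',\nu')=O(|\mu'-\mu|^2+|\nu'-\nu|^2)$ over $\mu'\ll\mu$, $\nu'\ll\nu$.

3) For $s>0$, the infimum defining $\Delta_s(L)$ is attained when it is finite. The function $\Delta_s$ is nonincreasing, with limits $\infty$ at $-\infty$ and $0$ at $+\infty$. In particular, $L_s(\epsilon)$ is finite for $0<\epsilon<\infty$.

4) If $s>0$, $0<\epsilon<\infty$ and $\Delta_s(L)\le\epsilon$, then $\Delta_s(L')<\epsilon$ for all $L'>L$.

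Lemma 1 is proved in the Appendix. To state the main result, let $\Delta_{s,n}(L)$ be the infimum of $D_{1+s}(P_{X^nY^n}\|\pi^n)$ over codes with $\log K\le n\Gamma_s+L\sqrt n$.

**Theorem 1 (Second-Order Rényi Common Informations).** *Let $\pi$ be a distribution on a finite alphabet, and fix $0<\epsilon<\infty$.*

*1) For $s\in(0,\infty]$ and every real $L$,*
$$\Delta_s(L)\le\liminf_{n\to\infty}\Delta_{s,n}(L)\le\limsup_{n\to\infty}\Delta_{s,n}(L)\le\lim_{L'\uparrow L}\Delta_s(L').\tag{4}$$
*Consequently,*
$$\log K_s(n,\epsilon)=n\Gamma_s+L_s(\epsilon)\sqrt n+o(\sqrt n).\tag{5}$$

*2) For the relative entropy,*
$$\log K_0(n,\epsilon)=nC_{\mathsf W}+\sqrt{Vn\log n}+o\big(\sqrt{n\log n}\big).\tag{6}$$

*Remark 1.* The proof also gives the first-order identity $\widetilde T_{1+s}=T_{1+s}=\Gamma^{\rm UB}_{1+s}$ for all $s\in(0,\infty]$; see Remark 3. For $T_\infty$, this is the result of [6].

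*Remark 2.* We have $c^\top\Sigma(\omega)c=0$ exactly when $c$ is a function of $x$ plus a function of $y$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, for $\omega$-almost every pair. So $V=0$ is equivalent to Condition $(*)$ of [3]. In that case $\Gamma_1=C_{\mathsf W}$. Then $K_0\le K_1$, (5) and (20) below give $\log K_0(n,\epsilon)=nC_{\mathsf W}+O(\sqrt n)$.

The upper bounds in (4) and (6) are proved in Section II, and the lower bounds in Section III. Expansion (5) follows from (4): the left side of (4) exceeds $\epsilon$ when $L<L_s(\epsilon)$, and by Statement 4) of Lemma 1 the right side is below $\epsilon$ when $L>L_s(\epsilon)$.

Both sections use the same splitting of the joint type. Write $e_x$ for a point mass. Given pairs $(\mu_i,\nu_i)\in\mathcal A$ attached to the coordinates, let $\zeta_i:=(e_{X_i}-\mu_i)\otimes(e_{Y_i}-\nu_i)$ and
$$Z_n:=\frac1{\sqrt n}\sum_i(e_{X_i}\otimes e_{Y_i}-\pi),\qquad N_n:=\frac1{\sqrt n}\sum_i\zeta_i,\qquad U_n:=Z_n-N_n.\tag{7}$$
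Thus $U_n=n^{-1/2}\sum_i\ell_i$, where $\ell_i:=e_{X_i}\otimes\nu_i+\mu_i\otimes e_{Y_i}-\mu_i\otimes\nu_i-\pi$. Informally, a code can steer $U_n$ at the price $\sqrt n\,\Psi_s(U_n)$, whereas $N_n$ is Gaussian noise that it cannot steer.

Several ingredients come from earlier work. Conditioning in opposite orders is taken from [6]. Our Lemma 3 turns it into an inequality that holds with high probability, and not only in expectation. Dual functions such as $g$ go back to Witsenhausen [10], and Gaussian limits of type deviations are used for achievability in [11]. Gaussian behavior of inner products of independent vectors was studied, under additional hypotheses, in [12], [13]. The sampling steps are variants of Rényi soft covering [4], [14].

To illustrate the theorem, consider the DSBS on $\{\pm1\}^2$ with crossover probability $p\in(0,\frac12)$. Put $m:=\sqrt{1-2p}$ and $\beta:=\frac12\log\frac{1-p}p=\operatorname{artanh}(m^2)$. For $0<s<\infty$, let $\psi(a):=\operatorname{artanh}(\tanh(s\beta)\tanh a)$, and let $a_s$ solve $a-\psi(a)=\operatorname{artanh}m$. Define
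$$k_s:=\frac{\operatorname{artanh}m-\psi(a_s)/s}m,\qquad k_\infty:=\frac{\operatorname{artanh}m-\beta}m.$$

**Corollary 1.** *For this DSBS,*
$$\log K_0(n,\epsilon)=nC_{\mathsf W}+\Big(p\log\frac{1-p}p+o(1)\Big)\sqrt{n\log n}.$$
*For $s\in(0,\infty]$, we have $k_s>0$, and (4) and (5) hold with*
$$\Delta_s(L)=\inf_UD_{1+s}\Big(\operatorname{Law}(U)*\mathcal N\big(0,\tfrac p{1-p}\big)\,\Big\|\,\mathcal N(0,1)\Big),$$
*where $U$ ranges over real random variables with $U\le L/(2k_s\sqrt{p(1-p)})$ almost surely.*

*Proof.* Identify $(\mu,\nu)$ with its means $(u,v)$. The convex set $\mathcal G_s$ is invariant under $(x,y)\mapsto(-x,-y)$, so it contains some $g=\text{const}+kxy$. We find the zeros of $\sigma_g$, which are its minimizers.

We have $0\le\phi_s-\phi_0\le\beta\min\{1-u^2,1-v^2\}$, and the entropy has infinite slope at $\pm1$. So all zeros lie in $(-1,1)^2$. Since $\mathbb E_\pi[XY]=m^2$, some zero has $uv\ge m^2$, and by symmetry some zero has $u,v>m^2$.

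Let $0<s<\infty$. The optimal coupling in (1) is proportional to $e^{ax+by-s\beta xy}$, where $\operatorname{artanh}u=a-\psi(b)$ and $\operatorname{artanh}v=b-\psi(a)$. Stationarity of $\sigma_g$ reads
$$\operatorname{artanh}u-\psi(b)/s=kv,\qquad\operatorname{artanh}v-\psi(a)/s=ku.\tag{8}$$
The function $\psi$ is odd, concave on $[0,\infty)$, and satisfies $0<\psi'<1$ and $|\psi|<s\beta$. Applying (8) at the zero with $u,v>m^2$ gives $k>0$. At any zero, subtracting the two equations gives
$$(\operatorname{artanh}u-\operatorname{artanh}v)+(\psi(a)-\psi(b))/s+k(u-v)=0.$$
All three terms have the sign of $u-v$, so $u=v$ and $a=b$.

On the diagonal, put $t=\operatorname{artanh}u=a-\psi(a)$. Then $\frac d{du}\sigma_g(u,u)=2[t-\psi(a(t))/s-k\tanh t]$. On $t\ge0$ the function $a(t)$ is concave, so the bracket is strictly convex. It vanishes at $0$ and at a positive point, so it is negative between them and positive beyond. Thus $\sigma_g$ has exactly two zeros, and they must be $\pm(m,m)$. Now (8) gives $k=k_s$.

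For $s=0$, the same argument applies with the $\psi$ terms deleted and $k$ replaced by $k+\beta$. For $s=\infty$, we have $\phi_\infty=\text{const}-\beta|u+v|-H(\mu)-H(\nu)$. No minimizer lies on the concave kink $u+v=0$, and on $u+v>0$, (8) holds with $\beta$ in place of $\psi(\cdot)/s$. Again $k>0$ and $u=v$. The function $t-\beta-k\tanh t$ is convex on $t\ge0$ and negative at $0$, so it has one positive zero. The conclusion is the same.

Hence the optimal decomposition is unique, and it is uniform on $\pm(m,m)$. For $s>0$, Statement 2) of Lemma 1 shows that two elements of $\mathcal G_s$ differ by a polynomial $d_0+d_1u+d_2v+d_3uv$ that vanishes, with its gradient, at both points. So $\mathcal G_s=\{g\}$.

Use the coordinates $z_1=\langle x,z\rangle$, $z_2=\langle y,z\rangle$, $z_3=\langle xy,z\rangle$ on $\mathbb V$. Under $\gamma$, $z_3$ has variance $4p(1-p)$ and is independent of $(z_1,z_2)$. The noise $\Sigma^{1/2}G$ has only a third coordinate, of variance $(1-m^2)^2=4p^2$. Since $c=\text{const}-\beta xy$, we get $V=4p^2\beta^2$. Finally, $\Psi_s(z)=k_sz_3$. By data processing, it is optimal to take the first two coordinates of $U$ distributed as under $\gamma$ and independent of the third. Rescaling the third coordinate gives the formula. ∎

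## II. Upper Bound for Case $s\in[0,\infty]$

In Subsections A–C we take $s\in(0,\infty]$. We use the identity $D_{1+s}(P\|Q)=(1+\frac1s)\log\|dP/dQ\|_{L^{1+s}(Q)}$. It implies that conditioning on an event of probability $q$ raises the divergence by at most $(1+\frac1s)\log\frac1q$.

Let $\mathcal R_n(L)$ be the set of distributions $R=P_{X^n}\times P_{Y^n}$ with $D_{1+s}(R\|\pi^n)\le n\Gamma_s+L\sqrt n$. Let $\mathcal C_n(L)$ be the cone of their finite nonnegative combinations, including zero. We first construct a good mixture in this cone, and then sample a code from it.

### A. Reweighting Type Classes

Fix $\Sigma\in\mathcal S_s$ and $v\in\mathbb V$. Let $U^*\sim\mathcal N(v,\Sigma_\pi-\Sigma)$ and $N^*\sim\mathcal N(0,\Sigma)$ be independent. Their sum $Z^*$ has $\gamma$-density
$$\lambda_v(z):=\exp\big(\langle v/\pi,z\rangle-\tfrac12\langle v/\pi,v\rangle\big).$$

**Lemma 2.** *Let $\theta:\mathbb V\to[0,\infty)$ be continuous, with compact support contained in $\{\Psi_s<L\}$. Let $\bar\theta(z)$ be the continuous version of $\mathbb E[\theta(U^*)|Z^*=z]$. There are measures $P_n\in\mathcal C_n(L)$ whose total masses tend to $\mathbb E\theta(U^*)$ and which satisfy, uniformly on $\mathcal D^n$,*
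$$P_n/\pi^n\le(\bar\theta(Z_n)+o(1))\,\lambda_v(Z_n).\tag{9}$$

*Proof.* Choose $\eta>0$ with $\Psi_s\le L-2\eta$ on $\operatorname{supp}\theta$, and $g\in\mathcal G_s$ with $\langle g,v\rangle=\Psi_s(v)$. We use three finitely supported decompositions:

- $\omega^0$ is an optimal decomposition of $\pi$ with $\Sigma(\omega^0)=\Sigma$.
- $\omega^1$ is an optimal decomposition of $\pi+\tau v$. By Lemma 1, we can fix $\tau>0$ so small that $\int\sigma_g\,d\omega^1\le\tau\eta$.
- $\omega^2$ gives weight $\pi(x,y)$ to the pair $(e_x,e_y)$.

Mix them with weights $1-\tau^{-1}n^{-1/2}-n^{-2/3}$, $\tau^{-1}n^{-1/2}$ and $n^{-2/3}$. Let $W$ label the atoms, with disjoint label sets for the three groups. Draw $(W_i,X_i,Y_i)$ i.i.d., with $(X_i,Y_i)\sim\mu_{W_i}\otimes\nu_{W_i}$ given $W_i$. Then $(X_i,Y_i)\sim\pi_n:=\pi+v/\sqrt n$. Use (7) with the pairs $(\mu_{W_i},\nu_{W_i})$. Since $\ell_i$ and $\zeta_i$ are uncorrelated, the central limit theorem for bounded triangular arrays gives $(U_n,N_n)\Rightarrow(U^*,N^*)$.

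Let $J$ consist of $W^n$ and the conditional types $(\hat\mu_w)$ of $X^n$ and $(\hat\nu_w)$ of $Y^n$ given $W^n$. Then $U_n$ is a function of $J$. The conditional law $R_J$ of $(X^n,Y^n)$ given $J$ is the product of the uniform distributions on two shells.

Let $n_w$ count the occurrences of $w$. Up to a polynomial factor, each point in the support of $R_J$ has mass $\exp(-\sum_wn_w[H(\hat\mu_w)+H(\hat\nu_w)])$. At most $\exp(\sum_wn_wH(Q_w))$ points have conditional joint type $(Q_w)$, and each has $\pi^n$-mass $\exp(-\sum_wn_w\langle c,Q_w\rangle)$. There are polynomially many types, so
$$\begin{aligned}D_{1+s}(R_J\|\pi^n)&\le\sum_wn_w\phi_s(\hat\mu_w,\hat\nu_w)+O(\log n)\\&=n\Gamma_s+\sqrt n\langle g,U_n\rangle+\sum_wn_w\langle g,(\hat\mu_w-\mu_w)\otimes(\hat\nu_w-\nu_w)\rangle\\&\qquad+\sum_wn_w\sigma_g(\hat\mu_w,\hat\nu_w)+O(\log n).\end{aligned}$$

We have $\mathbb E[n_w|\hat\mu_w-\mu_w|^2]\le1$, and likewise for $\hat\nu_w$. So the first sum in the last expression is $O_P(1)$. By Statement 2) of Lemma 1, group 0 contributes $O_P(1)$ to the second sum. Group 1 contributes at most $\sqrt n(\eta+o_P(1))$ by the law of large numbers, and group 2 contributes $O_P(n^{1/3})$. Hence the event
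$$E_1:=\{D_{1+s}(R_J\|\pi^n)\le n\Gamma_s+\sqrt n(\langle g,U_n\rangle+2\eta)\}$$
has probability tending to one.

Let $n_{xy}$ count the group-2 label $(x,y)$. Let $E_2$ be the event that $|n^{-1/3}n_{xy}-\pi(x,y)|\le n^{-1/12}$ for all $(x,y)\in\mathcal D$. By Chebyshev's inequality, $\mathbb P(E_2)\to1$. Both events are determined by $J$, so
$$P_n:=\mathbb E[\theta(U_n)1_{E_1\cap E_2}R_J]$$
belongs to $\mathcal C_n(L)$ and has the required limiting mass.

It remains to prove (9). Fix $(x^n,y^n)\in\mathcal D^n$, of joint type $T$. Then
$$P_n(x^n,y^n)\le\pi_n^n(x^n,y^n)\,\mathbb E[\theta(U_n)1_{E_2}|x^n,y^n].$$
A Taylor expansion of $\log(\pi_n/\pi)$ gives, uniformly,
$$\pi_n^n/\pi^n=\lambda_v(Z_n)\exp\big(O(|T-\pi|+n^{-1/2})\big).$$

Suppose first that $\|T-\pi\|_\infty>2n^{-1/12}$. Conditionally on $(x^n,y^n)$, the variable $n^{-1/3}n_{xy}$ has mean $T(x,y)+O(n^{-1/2})$ and variance $O(n^{-1/3})$. So $\mathbb P(E_2|x^n,y^n)=O(n^{-1/6})$, and (9) holds.

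Suppose now that $\|T-\pi\|_\infty\le2n^{-1/12}$. Conditionally, the $\zeta_i$ are independent and bounded. Their means $b_n(x_i,y_i)$ and their covariances are within $O(n^{-1/2})$ of the corresponding quantities $b(x_i,y_i)$ and $\Xi(x_i,y_i)$ under $\omega^0$. Put $\mathsf Bz:=\sum_{x,y}z(x,y)b(x,y)$ and $\bar\Xi:=\sum_{x,y}\pi(x,y)\Xi(x,y)$. Since $\sum_{x,y}\pi_n(x,y)b_n(x,y)=0$, the conditional mean of $N_n$ is
$$\sum_{x,y}(Z_n-v)(x,y)\,b_n(x,y)=\mathsf B(Z_n-v)+O(n^{-1/12}).$$
Thus, along any sequence of such pairs $(x^n,y^n)$, the conditional law of $N_n-\mathsf B(Z_n-v)$ converges to $\mathcal N(0,\bar\Xi)$. The translates of $\theta$ are uniformly bounded and equicontinuous. Therefore, uniformly in this case,
$$\mathbb E[\theta(U_n)|x^n,y^n]=\mathbb E\,\theta\big(z-\mathsf B(z-v)-\bar\Xi^{1/2}G\big)\Big|_{z=Z_n}+o(1).$$
This case has probability tending to one. So the same convergence shows that $N^*-\mathsf B(Z^*-v)$ is $\mathcal N(0,\bar\Xi)$ and independent of $Z^*$. The expectation on the right is therefore $\bar\theta(Z_n)$, and (9) follows. ∎

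### B. Approximating a Gaussian Mixture

Fix $L'<L''<L$ and an $L'$-feasible pair $(U,\Sigma)$ whose divergence $d$ in (2) is finite. By conditioning, we may assume that $U$ is bounded, at an arbitrarily small increase in $d$. Fix a small $\delta>0$. For $\rho\in(0,1)$, put
$$U^\rho:=\rho U+\sqrt{1-\rho^2}\,(\Sigma_\pi-\Sigma)^{1/2}G'.\tag{10}$$
Choose $\rho$ so close to one that $\mathbb P(\Psi_s(U^\rho)<L''\,|\,U,\Sigma)>1-\delta$ almost surely.

Given $U=u$ and $\Sigma$, the vector $U^\rho+\Sigma^{1/2}G$ has law $\mathcal N(\rho u,\rho^2\Sigma+(1-\rho^2)\Sigma_\pi)$. Let $r_{u,\Sigma}$ be the continuous $\gamma$-density of this law, and put $r:=\mathbb Er_{U,\Sigma}$. The covariance lies between $(1-\rho^2)\Sigma_\pi$ and $\Sigma_\pi$, so $r$ is continuous and $r(z)\le e^{O(1+|z|)}$. Moreover, $r\gamma$ is the image of $\operatorname{Law}(U+\Sigma^{1/2}G)$ under the Ornstein–Uhlenbeck kernel $z\mapsto\mathcal N(\rho z,(1-\rho^2)\Sigma_\pi)$, which preserves $\gamma$. By data processing,
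$$D_{1+s}(r\gamma\|\gamma)\le d.\tag{11}$$

Set $v:=\rho u$ if $s<\infty$, and $v:=0$ if $s=\infty$. We claim that $\rho u-v$ lies in the range of $\Sigma_\pi-\Sigma$ for almost every $(u,\Sigma)$. Only $s=\infty$ needs an argument. If the claim fails at $(u,\Sigma)$, some $h\in\mathbb V$ has $\Sigma h=\Sigma_\pi h$ and $\langle h,u\rangle>0$. The formula for a Gaussian density then gives
$$r_{u,\Sigma}(z+t\Sigma_\pi h)=e^{t\rho\langle h,u\rangle}r_{u,\Sigma}(z).$$
So the Lebesgue averages of $r_{u,\Sigma}$ over growing balls centered at $0$ tend to infinity. Since $r\le e^d$, Fatou's lemma shows that such pairs have probability zero.

By the claim, the conditional law of $U^\rho$ has a continuous density with respect to $\mathcal N(v,\Sigma_\pi-\Sigma)$. Extend this density continuously to $\mathbb V$. Multiply it by a continuous $[0,1]$-valued cutoff with compact support in $\{\Psi_s<L''\}$, and call the product $\theta$. For a suitable cutoff, $\mathbb E\theta(U^*)\ge1-\delta$. Also $\bar\theta\lambda_v\le r_{u,\Sigma}$ everywhere, because the corresponding measures are ordered and both densities are continuous.

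For a positive function $f$ on $\mathcal D^n$, let $\mathsf m_n(f)$ be the supremum of the masses of the measures $P\in\mathcal C_n(L'')$ with $P\le f\pi^n$. Lemma 2 shows that, for almost every $(u,\Sigma)$,
$$\liminf_n\mathsf m_n\big((r_{u,\Sigma}+\delta\lambda_v)(Z_n)\big)\ge1-\delta.$$
The function $\mathsf m_n$ is finite, nonnegative and concave, hence continuous. Let $\bar\lambda$ be the average of $\lambda_v$ over $(U,\Sigma)$. Jensen's inequality and Fatou's lemma give $\liminf_n\mathsf m_n((r+\delta\bar\lambda)(Z_n))\ge1-\delta$. So for large $n$ there is a probability mixture $\bar P_n$ of members of $\mathcal R_n(L'')$ with
$$\bar P_n/\pi^n\le(1-2\delta)^{-1}(r+\delta\bar\lambda)(Z_n).$$

If $s=\infty$, then $\bar\lambda=1$. If $s<\infty$, the $L^{1+s}(\pi^n)$ norm of $(r+\delta\bar\lambda)(Z_n)$ converges to the $L^{1+s}(\gamma)$ norm of $r+\delta\bar\lambda$. Indeed, under $\pi^n$ we have $Z_n\Rightarrow\gamma$, and every exponential moment of $|Z_n|$ is bounded by Hoeffding's inequality. The norm of $\bar\lambda$ is bounded independently of $\rho$ and $\delta$, since $U$ is bounded. In both cases, (11) yields
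$$\limsup_nD_{1+s}(\bar P_n\|\pi^n)\le d+O(\delta).\tag{12}$$

### C. Sampling a Code

Let $K:=\lfloor e^{n\Gamma_s+L\sqrt n}\rfloor$. Since $\mathcal R_n(L'')$ is nonempty, the exponent is positive, and so $K\ge\frac12e^{n\Gamma_s+L\sqrt n}$. Draw components $R_1,\dots,R_K$ independently from the mixture $\bar P_n$. Put $\xi_j:=R_j/\pi^n$, $\bar\xi:=\bar P_n/\pi^n$ and $A:=K^{-1}\sum_j\xi_j$.

Let $s<\infty$. Take expectations and $L^{1+s}$ norms over both the random code and an independent point drawn from $\pi^n$. There is a constant $B_\delta$ with $(a+b)^s\le B_\delta a^s+(1+\delta)b^s$ for all $a,b\ge0$. At each point, $\xi_1$ is independent of $A-\xi_1/K$. By symmetry and Hölder's inequality,
$$\|A\|^{1+s}=\mathbb E[\xi_1A^s]\le B_\delta K^{-s}\,\mathbb E\xi_1^{1+s}+(1+\delta)\|\bar\xi\|\,\|A\|^s.$$
The first term is $O(e^{-s(L-L'')\sqrt n})$, and $\|A\|\ge1$. So $\|A\|\le(1+\delta)\|\bar\xi\|+o(1)$, and some realization of the code satisfies the same bound.

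If $s=\infty$, then $\xi_j/K\le2e^{-(L-L'')\sqrt n}$ and $\max\bar\xi\ge1$. At each point, the Chernoff bound gives
$$\mathbb P\big(A>(1+\delta)\max\bar\xi\big)\le\exp\big(-\delta^2e^{(L-L'')\sqrt n}/6\big).$$
A union bound over $\mathcal D^n$ gives, for large $n$, a code with $\max A\le(1+\delta)\max\bar\xi$.

Combine these bounds with (12), let $\delta\downarrow0$, and optimize over $(U,\Sigma)$. We obtain $\limsup_n\Delta_{s,n}(L)\le\Delta_s(L')$ for every $L'<L$. This is the upper bound in (4). ∎

### D. The Case $s=0$

Take a finitely supported optimal decomposition attaining (3). Draw $(W_i,X_i,Y_i)$ i.i.d. from this decomposition alone, and define $J$ and $R_J$ as in Lemma 2. We have $-\log\pi^n(X^n,Y^n)=nH(\pi)+\sqrt n\langle c,U_n+N_n\rangle$. Hence
$$\imath:=\log\frac{R_J}{\pi^n}(X^n,Y^n)=\Lambda_J+\sum_i\langle c,\zeta_i\rangle,$$
where $\Lambda_J$ is a function of $J$. The shell sizes and the central limit theorem give
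$$\Lambda_J=n[H(\pi)-H(XY|W)]+O_P(\sqrt n)=nC_{\mathsf W}+O_P(\sqrt n).$$
Thus the event $E:=\{\Lambda_J\le nC_{\mathsf W}+\sqrt n\log\log n\}$ has probability $q_n\to1$, and $\mathbb E[R_J|E]\le\pi^n/q_n$.

Fix $V'>V$ and let $K:=\lceil\exp(nC_{\mathsf W}+\sqrt{V'n\log n})\rceil$. Form a code from $K$ independent copies of $J$ conditioned on $E$. Apply Jensen's inequality to the $K-1$ unselected components, and use $\log(1+x)\le x^t/t$ for $0<t\le1$. The expected relative entropy is at most
$$\mathbb E\Big[\log\Big(\frac1{q_n}+\frac{e^\imath}K\Big)\Big|E\Big]\le\log\frac1{q_n}+\frac1{tq_n}\mathbb E\big[1_E\,e^{t(\imath-\log K)}\big].$$
The variables $\langle c,\zeta_i\rangle$ are i.i.d., bounded and centered, with variance $V$. So $\mathbb Ee^{t\sum_i\langle c,\zeta_i\rangle}=\exp(nt^2V/2+O(nt^3))$. With $t=\sqrt{\log n/(V'n)}$, the last term above is at most $n^{-1/2+V/(2V')+o(1)}$, which vanishes. This proves the upper bound in (6). ∎

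## III. Lower Bound for Case $s\in[0,\infty]$

The proof has four parts: a pointwise single-letterization, a central limit theorem, and their applications to $s>0$ and to $s=0$.

In the first two parts, $X^n$ and $Y^n$ are independent of each other and their joint law is supported on $\mathcal D^n$. They are otherwise arbitrary. Following [6], put
$$W_i:=(X^{i-1},Y_{i+1}^n),\qquad\mu_i:=P_{X_i|X^{i-1}}(\cdot|X^{i-1}),\qquad\nu_i:=P_{Y_i|Y_{i+1}^n}(\cdot|Y_{i+1}^n).$$
Given $W_i$, the pair $(X_i,Y_i)$ has law $\mu_i\otimes\nu_i$, so $(\mu_i,\nu_i)\in\mathcal A$. We use (7) with these pairs. Let $\omega_n$ be their empirical measure, and put $\Sigma_n:=\Sigma(\omega_n)$.

### A. Pointwise Single-letterization

For $s\in(0,\infty)$, and for prefixes and suffixes of positive probability, define $A_n:=0$ and
$$A_i(x^i,y_{i+1}^n):=\frac1s\log\sum_{x_{i+1}^n}P(x_{i+1}^n|x^i)^{1+s}\,\pi^{n-i}(x_{i+1}^n,y_{i+1}^n)^{-s}.$$
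The sum runs over the support of $P(\cdot|x^i)$. For $s=\infty$, take the limit. Let $\imath:=\log\frac{P_{X^n}\times P_{Y^n}}{\pi^n}(X^n,Y^n)$, and set
$$\Lambda:=\begin{cases}A_0(Y^n)+\log P_{Y^n}(Y^n),&s>0,\\ \imath-\sqrt n\langle c,N_n\rangle,&s=0.\end{cases}$$
With $d:=D_{1+s}(P_{X^n}\times P_{Y^n}\|\pi^n)$, the definitions give
$$\mathbb E\Lambda=d\ \ (s=0),\qquad\mathbb Ee^{s\Lambda}=e^{sd}\ \ (0<s<\infty),\qquad\Lambda\le d\ \ (s=\infty).\tag{13}$$

**Lemma 3.** *Let $s\in[0,\infty]$ and $g\in\mathcal G_s$. Then*
$$\mathbb E\Lambda\ge n\,\mathbb E\!\int\phi_s\,d\omega_n.\tag{14}$$
*Moreover, there is a constant $B$, depending only on $\pi$, $s$ and $g$, such that for all $t\ge0$,*
$$\mathbb P\big(n\Gamma_s+\sqrt n\langle g,U_n\rangle>\Lambda+t\big)\le e^{-t/(2B)}.\tag{15}$$

*Proof.* We construct functions $a_i$ on $\operatorname{supp}\mu_i$ and $b_i$ on $\operatorname{supp}\nu_i$, both determined by $W_i$, with two properties. First, $\Lambda=\sum_i[a_i(X_i)+b_i(Y_i)]$. Second, for a constant $B_0$ and all $\mu\ll\mu_i$, $\nu\ll\nu_i$,
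$$\langle a_i,\mu\rangle+\langle b_i,\nu\rangle+B_0[D(\mu\|\mu_i)+D(\nu\|\nu_i)]\ge\phi_s(\mu,\nu).\tag{16}$$
We will use the following consequence of Pinsker's inequality, valid for every $f$:
$$|\langle f,(\mu-\mu_i)\otimes(\nu-\nu_i)\rangle|\le\|f\|_\infty[D(\mu\|\mu_i)+D(\nu\|\nu_i)].\tag{17}$$

For $s>0$, take
$$a_i(x):=-A_i((X^{i-1},x),Y_{i+1}^n),\qquad b_i(y):=A_{i-1}(X^{i-1},(y,Y_{i+1}^n))+\log\nu_i(y).$$
The sum telescopes to $\Lambda$. By the definition of $A_{i-1}$,
$$b_i(y)-\log\nu_i(y)=\frac1s\log\sum_x\mu_i(x)\,e^{s[\log\mu_i(x)+c(x,y)-a_i(x)]}.$$
For $s=\infty$, the right side is the maximum of the bracket. For any $Q\in C(\mu,\nu)$, the Gibbs variational formula bounds the right side from below by
$$\sum_xQ(x|y)[\log\mu_i(x)+c(x,y)-a_i(x)]-\frac1sD(Q_{X|Y=y}\|\mu_i).$$
Average over $y\sim\nu$. The last divergence averages to $D(Q\|\mu\otimes\nu)+D(\mu\|\mu_i)$. Also $\langle\log\mu_i,\mu\rangle=-H(\mu)-D(\mu\|\mu_i)$, and likewise for $\nu$. Maximizing over $Q$ gives (16) with $B_0=1+1/s$.

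For $s=0$, take
$$a_i(x):=\log\mu_i(x)+\langle c,e_x\otimes\nu_i\rangle,\qquad b_i(y):=\log\nu_i(y)+\langle c,\mu_i\otimes(e_y-\nu_i)\rangle.$$
The sum is again $\Lambda$, and (17) with $f=c$ gives (16) with $B_0=1+\|c\|_\infty$.

Setting $(\mu,\nu)=(\mu_i,\nu_i)$ in (16) proves (14). For (15), put $B:=B_0+\|g\|_\infty$ and
$$\tilde a_i(x):=a_i(x)-\langle g,e_x\otimes\nu_i\rangle,\qquad\tilde b_i(y):=b_i(y)-\langle g,\mu_i\otimes(e_y-\nu_i)\rangle.$$
Since $\sigma_g\ge0$, inequalities (16) and (17) give
$$\big[\langle\tilde a_i,\mu\rangle+BD(\mu\|\mu_i)\big]+\big[\langle\tilde b_i,\nu\rangle+BD(\nu\|\nu_i)\big]\ge0.$$
The two brackets can now be minimized separately. This shows that $p_iq_i\le1$, where $p_i:=\sum_x\mu_i(x)e^{-\tilde a_i(x)/B}$ and $q_i:=\sum_y\nu_i(y)e^{-\tilde b_i(y)/B}$. Hence
$$\exp\frac{n\Gamma_s+\sqrt n\langle g,U_n\rangle-\Lambda}B=\prod_ie^{-[\tilde a_i(X_i)+\tilde b_i(Y_i)]/B}\le\prod_i\frac{e^{-\tilde a_i(X_i)/B}}{p_i}\cdot\prod_i\frac{e^{-\tilde b_i(Y_i)/B}}{q_i}.$$
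The first product on the right has mean one: condition on $Y^n$ and sum out $X_n,\dots,X_1$ in turn. The second also has mean one: condition on $X^n$ and sum out $Y_1,\dots,Y_n$. By the Cauchy–Schwarz inequality, the square root of the left side has mean at most one. Markov's inequality gives (15). ∎

### B. A Central Limit Theorem for Two Independent Sequences

The next lemma says that $N_n$ is asymptotically Gaussian given $(U_n,\Sigma_n)$. It places no restriction on the dependence within $X^n$ or within $Y^n$.

**Lemma 4.** *For vectors $t,h$ and a matrix $r$, let $\varrho:=1+|t|+|h|+|r|$. Then*
$$\Big|\mathbb E\Big[e^{\mathrm i\langle t,U_n\rangle+\mathrm i\langle r,\Sigma_n\rangle}\Big(e^{\mathrm i\langle h,N_n\rangle}-e^{-h^\top\Sigma_nh/2}\Big)\Big]\Big|=O\Big(\frac{\varrho^3}{\sqrt n}\Big),$$
*where the implied constant depends only on the alphabet sizes.*

*Proof.* We may assume $\varrho\le\sqrt n$. Put $\eta_j:=\langle h,\zeta_j\rangle$, $S_j:=\Sigma_{\mu_j}\otimes\Sigma_{\nu_j}$ and $v_j:=h^\top S_jh$. Then
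$$\mathbb E[\eta_j|W_j,X_j]=\mathbb E[\eta_j|W_j,Y_j]=0,\qquad\mathbb E[\eta_j^2|W_j]=v_j.\tag{18}$$
We use the standard interpolation between the two characteristic functions. For $\theta\in[0,1]$, let
$$F_j:=\exp\Big\{\frac{\mathrm i}{\sqrt n}(\langle t,\ell_j\rangle+\theta\eta_j)+\frac1n\Big(\mathrm i\langle r,S_j\rangle-\frac{1-\theta^2}2v_j\Big)\Big\}.$$
This is a function of $(X^j,Y_j^n)$, with $|F_j|\le1$ and $|F_j-1|=O(\varrho/\sqrt n)$. Write $F_{<j}$ and $F_{>j}$ for the products over smaller and larger indices. It suffices to bound, uniformly in $\theta$,
$$\frac d{d\theta}\mathbb E\prod_jF_j=\sum_j\mathbb E\Big[\Big(\frac{\mathrm i\eta_j}{\sqrt n}+\frac{\kappa_j}n\Big)F_{<j}F_{>j}\Big]+O\Big(\frac{\varrho^3}{\sqrt n}\Big).\tag{19}$$
Here we expanded $F_j$ to first order and set $\kappa_j:=\theta(v_j-\eta_j^2)-\eta_j\langle t,\ell_j\rangle=O(\varrho^2)$. The vector $\ell_j$ is a function of $(W_j,X_j)$ plus a function of $(W_j,Y_j)$. So (18) gives $\mathbb E[\kappa_j|W_j]=0$.

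Define $f_j:=\mathbb E[F_{>j}|X^j,Y^n]$ and $f_j':=\mathbb E[F_{<j}|X^n,Y_j^n]$. The first is a function of $(W_j,X_j)$ and the second is a function of $(W_j,Y_j)$. Both have modulus at most one. Given $(X^j,Y_j^n)$, the product $F_{>j}$ depends only on $X_{j+1}^n$, and $F_{<j}$ depends only on $Y^{j-1}$. These are conditionally independent. So $F_{<j}F_{>j}$ may be replaced by $f_jf_j'$ in (19).

Let $\beta_j:=\|f_j-\mathbb E[f_j|W_j]\|_2$, and define $\beta_j'$ in the same way from $f_j'$. Since $f_{j-1}=\mathbb E[F_jf_j|X^{j-1},Y^n]$,
$$\|F_jf_j-f_{j-1}\|_2^2=\|F_jf_j\|_2^2-\|f_{j-1}\|_2^2\le\|f_j\|_2^2-\|f_{j-1}\|_2^2.$$
Also, $\mathbb E[f_j|W_j]=\mathbb E[f_j|X^{j-1},Y^n]$ is the best $L^2$ approximation of $f_j$ by a function of $(X^{j-1},Y^n)$. Therefore
$$\beta_j^2\le\|f_j-f_{j-1}\|_2^2\le2\big(\|f_j\|_2^2-\|f_{j-1}\|_2^2\big)+O(\varrho^2/n).$$
Summing gives $\sum_j\beta_j^2=O(\varrho^2)$. Exchanging the two sequences and reversing time gives $\sum_j\beta_j'^2=O(\varrho^2)$.

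By (18), both $f_j$ and $f_j'$ can be centered given $W_j$ without changing $\mathbb E[\eta_jf_jf_j']$. Hence this expectation is $O(\varrho\beta_j\beta_j')$. Since $\mathbb E[\kappa_j|W_j]=0$, we also have $\mathbb E[\kappa_jf_jf_j']=O(\varrho^2(\beta_j+\beta_j'))$. The Cauchy–Schwarz inequality gives $\sum_j\beta_j\beta_j'=O(\varrho^2)$ and $\sum_j(\beta_j+\beta_j')=O(\varrho\sqrt n)$. So (19) is $O(\varrho^3/\sqrt n)$. ∎

### C. Passing to the Limit

Consider codes of size $K$ with $D_{1+s}(P_{X^nY^n}\|\pi^n)\le\epsilon$, for now with any $s\in[0,\infty]$. Every component of such a code is supported on $\mathcal D^n$. Define $\mu_i$, $\nu_i$, $\imath$ and $\Lambda$ conditionally on $M$. Lemmas 3 and 4 remain valid after averaging over $M$. From $P_{X^nY^n|M=m}\le KP_{X^nY^n}$ and (13), we obtain
$$\mathbb Ee^{s(\Lambda-\log K)}\le e^{s\epsilon}\ \ (0<s<\infty),\qquad\Lambda\le\log K+\epsilon\ \ (s=\infty).$$
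In every case, including $s=0$, we also get $\mathbb E\Lambda\le\log K+\epsilon$.

Since $D(P_{X^nY^n}\|\pi^n)\le\epsilon$, the Gibbs formula gives $\mathbb E|Z_n|\le\epsilon+\log\mathbb E_{\pi^n}e^{|Z_n|}=O(1)$. The $\zeta_i$ are martingale differences given $(M,Y^n)$, so $\mathbb E|N_n|^2=O(1)$. Hence $U_n$ is tight. Next,
$$e_{X_i}\otimes e_{Y_i}-\mu_i\otimes\nu_i=(e_{X_i}-\mu_i)\otimes e_{Y_i}+\mu_i\otimes(e_{Y_i}-\nu_i)$$
is the sum of a forward and a backward martingale difference. It follows that $\mathbb E|\int\mu\otimes\nu\,d\omega_n-\pi|=O(n^{-1/2})$. Now (14) gives, for $g\in\mathcal G_s$,
$$0\le n\,\mathbb E\!\int\sigma_g\,d\omega_n\le\log K-n\Gamma_s+O(\sqrt n).\tag{20}$$

Suppose $\log K\le n\Gamma_s+o(n)$. By (20) and Statement 2) of Lemma 1, every limit in law of $\omega_n$ is almost surely an optimal decomposition of $\pi$. By compactness,
$$\operatorname{dist}(\Sigma_n,\mathcal S_s)\to0\quad\text{in probability}.\tag{21}$$

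Now let $s>0$, and suppose $\liminf_n\Delta_{s,n}(L)<\epsilon<\infty$. Along a subsequence there are codes as above with $\log K\le n\Gamma_s+L\sqrt n$. Along a further subsequence, $(U_n,\Sigma_n,N_n)$ converges in law. By Lemma 4, the limit has the form $(U,\Sigma,\Sigma^{1/2}G)$, and $\Sigma\in\mathcal S_s$ almost surely by (21).

The bounds on $\Lambda$ give $\mathbb P(\Lambda>\log K+n^{1/4})\to0$. With (15), this yields $\mathbb P(\langle g,U_n\rangle>L+2n^{-1/4})\to0$ for each $g\in\mathcal G_s$. Using a countable dense subset of $\mathcal G_s$, we conclude that $(U,\Sigma)$ is $L$-feasible.

Under the codes, $Z_n\Rightarrow U+\Sigma^{1/2}G$. Under $\pi^n$, $Z_n\Rightarrow\gamma$. On a Polish space, the Rényi divergence of any order in $(0,\infty]$ is jointly lower semicontinuous under weak convergence [15, Theorem 19]. Together with data processing, this gives $\Delta_s(L)\le\epsilon$. The lower bound in (4) follows. ∎

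*Remark 3.* For any code with finite divergence $D_n$, (14) gives $\log K+D_n\ge n\langle g,\bar P\rangle$, where $\bar P:=\frac1n\sum_iP_{X_iY_i}$. Also $D(\bar P\|\pi)\le D_n/n$. Hence $\widetilde T_{1+s}\ge\Gamma_s$. Conversely, (4) and $\Delta_s(+\infty)=0$ give $T_{1+s}\le\Gamma_s$. This proves Remark 1.

### D. The Case $s=0$

If $V=0$, the lower bound in (6) follows from (20). Otherwise, fix $0<V_1<V_2<V$ and put $t_n:=\sqrt{V_1\log n}$. Suppose that, along a subsequence, there are codes with relative entropy at most $\epsilon$ and $\log K\le nC_{\mathsf W}+t_n\sqrt n$.

We have $\imath-\log K\le\log(P_{X^nY^n}/\pi^n)$, and the negative part of the right side has mean at most one. So
$$\mathbb E(\imath-\log K)^+\le\epsilon+1.\tag{22}$$

Fix $g\in\mathcal G_0$, and put $u_n:=\langle g,U_n\rangle$, $v_n:=c^\top\Sigma_nc$ and $w_n:=\langle c,N_n\rangle$. The sequence $u_n$ is tight and $v_n$ is bounded. By (21), there are $b>0$ and a smooth $[0,1]$-valued function $\chi_1$, compactly supported in $\{|u|\le b,\ v\ge V_2\}$, such that $\mathbb E\chi_1(u_n,v_n)\ge\frac12$ for large $n$. Let $\chi_2$ be a nonzero smooth $[0,1]$-valued function supported in $[b+2,b+3]$.

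The Fourier transform of $\chi_1(u,v)\chi_2(w-t_n)$ decays rapidly, and its modulus does not depend on $t_n$. Fourier inversion and Lemma 4 therefore give, with $G$ now scalar,
$$\begin{aligned}\mathbb E[\chi_1(u_n,v_n)\chi_2(w_n-t_n)]&=\mathbb E[\chi_1(u_n,v_n)\chi_2(\sqrt{v_n}\,G-t_n)]+O(n^{-1/2})\\&\ge n^{-V_1/(2V_2)-o(1)}-O(n^{-1/2}).\end{aligned}$$
Hence $\mathbb P(u_n+w_n\ge t_n+2)\ge n^{-1/2+\delta}$ for some $\delta>0$ and all large $n$.

By (15), outside an event of probability $e^{-\sqrt n/(2B)}$,
$$\imath=\Lambda+\sqrt n\,w_n\ge nC_{\mathsf W}+\sqrt n\,(u_n+w_n-1).$$
So $\imath-\log K\ge\sqrt n$ with probability at least $\frac12n^{-1/2+\delta}$, which contradicts (22). Since $V_1<V$ was arbitrary, the lower bound in (6) follows. This completes the proof of Theorem 1. ∎

## Appendix: Proof of Lemma 1

1) The function $\Phi_s$ is finite and convex on the simplex over $\mathcal D$, and $\pi$ lies in the relative interior of this simplex. The set $\mathcal G_s$ consists of the linear minorants of $\Phi_s$ that touch it at $\pi$. The claims about $\mathcal G_s$ and $\Psi_s$ are thus the usual properties of the subdifferential at an interior point.

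The optimal decompositions form a nonempty weakly compact set, so $\mathcal S_s$ is nonempty and compact. Carathéodory's theorem, applied to the continuous map $(\mu,\nu)\mapsto(\mu\otimes\nu,\ \phi_s(\mu,\nu),\ \Sigma_\mu\otimes\Sigma_\nu)$, gives finite support.

Finally, draw $(\mu,\nu)\sim\omega$ and then $(X,Y)\sim\mu\otimes\nu$. The vector $\zeta=(e_X-\mu)\otimes(e_Y-\nu)$ has covariance $\Sigma(\omega)$ and is uncorrelated with $e_X\otimes e_Y-\zeta$. Hence $\Sigma(\omega)\preceq\Sigma_\pi$.

2) For a decomposition of $\pi$, we have $\int\phi_s\,d\omega=\Gamma_s+\int\sigma_g\,d\omega$. This proves the first claim. For the second, write $\phi_s=\mathcal H_s-(1+\frac1s)(H(\mu)+H(\nu))$, where
$$\mathcal H_s(\mu,\nu):=\max_{Q\in C(\mu,\nu)}\{\langle c,Q\rangle+H(Q)/s\}$$
is jointly concave. The point $(\mu,\nu)$ lies in the relative interior of the face $\{\mu'\ll\mu,\ \nu'\ll\nu\}$. So on this face $\mathcal H_s$ has an affine majorant that touches it at $(\mu,\nu)$. Substituting the majorant gives a bounded function $\bar\sigma\ge\sigma_g\ge0$ that is smooth near $(\mu,\nu)$ and vanishes there. Its gradient along the face vanishes too, which proves the quadratic bound.

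3) Write $Z:=U+\Sigma^{1/2}G$. Along a minimizing sequence, the laws of $Z$ have bounded relative entropy with respect to $\gamma$, so they are tight. Hence the laws of $(U,\Sigma)$ are tight. A weak limit is feasible, and it is optimal by lower semicontinuity [15].

Monotonicity is clear. Fix $\Sigma\in\mathcal S_s$, and condition $U\sim\mathcal N(0,\Sigma_\pi-\Sigma)$ on $\{\Psi_s(U)\le L\}$. This shows that $\Delta_s(L)\to0$ as $L\to\infty$. The Gibbs formula with the test function $-\langle g,z\rangle$ gives $\Delta_s(L)\ge-L-\frac12g^\top\Sigma_\pi g$, which proves the other limit.

4) Let $(U,\Sigma)$ attain $\Delta_s(L)$, and let $r$ be the $\gamma$-density of $Z$.

Suppose $s<\infty$. We use the decay of the Rényi divergence along the Ornstein–Uhlenbeck semigroup (compare [17]). With $U^\rho$ as in (10), the density of $U^\rho+\Sigma^{1/2}G$ is $\mathsf T_\rho r$, where $\mathsf T_\rho$ is the Ornstein–Uhlenbeck operator. Nelson's inequality [16] states that $\|\mathsf T_\rho r\|_{1+s}\le\|r\|_{1+\rho^2s}$. Since $D_{1+\rho^2s}\le D_{1+s}$, the new divergence is at most
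$$\frac{(1+s)\rho^2}{1+\rho^2s}\,\epsilon\le\epsilon-\frac{1-\rho^2}{1+s}\,\epsilon.$$
By sublinearity, $\Psi_s(U^\rho)\le\rho L+O(\sqrt{1-\rho^2}\,|G'|)$. So $\mathbb P(\Psi_s(U^\rho)>L')=o(1-\rho)$ as $\rho\uparrow1$. Conditioning on the complementary event gives, for $\rho$ near one, an $L'$-feasible pair with divergence below $\epsilon$.

Suppose $s=\infty$, so that $r\le e^\epsilon$. Choose coordinates in which $\gamma$ is standard on $\mathbb R^k$. Then $0\preceq\Sigma\preceq I$. If $r=1$ almost everywhere, then $\Delta_\infty(L)=0$ and we are done. Otherwise, $f(a,t):=\mathbb E\,r(a+\sqrt t\,G)$ is a nonconstant real-analytic solution of the heat equation on $t>0$, with $f(0,1)=1$.

In the Taylor series of $f(a,1+t)-1$, give $a$ weight one and $t$ weight two. The nonzero part of lowest weight, say $j$, is a polynomial that solves the heat equation and vanishes at the origin. By the strong maximum principle, it is positive at some point $(a_0,-t_0)$ with $t_0>0$. Put $a:=\tau a_0$ and $\lambda:=\sqrt{1-\tau^2t_0}$. For some $b>0$ and all small $\tau>0$, the measure $r(a+\lambda z)\gamma(dz)$ then has mass at least $1+b\tau^j$. Its $\gamma$-density is still at most $e^\epsilon$.

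This measure is the law of $Z':=(Z-a)/\lambda$ after the underlying probability measure is multiplied by
$$w:=\lambda^{-k}\exp\big((|Z|^2-|Z'|^2)/2\big).$$
Since $|a|^2=O(1-\lambda^2)$, the weight $w$ is bounded uniformly for small $\tau$. Completing the square shows that, under the weighted measure and given $(U,\Sigma)$, the vector $Z'$ is Gaussian. Its mean is $U+O(\tau(1+|U|))$, and its covariance is
$$\Sigma'=\Sigma\big(\lambda^2I+(1-\lambda^2)\Sigma\big)^{-1},\qquad0\preceq\Sigma'-\Sigma\preceq O(\tau^2)I.$$
We can therefore represent $Z'$ as $U'+\Sigma^{1/2}G$, with new independent Gaussians $G,G'$ and $|U'-U|=O(\tau(1+|U|+|G'|))$. Since $r$ is bounded, $Z$ has moments of all orders, and hence so does $U$. Thus the event $\{\Psi_\infty(U')>L'\}$ has weighted mass $o(\tau^j)$. After this event is deleted, the mass still exceeds one for small $\tau$. Normalizing gives an $L'$-feasible pair with divergence below $\epsilon$. ∎
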